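\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The Exact Noise Threshold for Agreement on Fixed Graphs and the Near-Critical Agreement Time on Bounded-Degree Expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns $N$ agents on a fixed connected graph, each of which repeatedly takes the sign of its neighborhood average plus a noise uniform on $[-\eta,\eta]$. Liu \emph{et al.} proved that agreement is reached when $1-2/D<\eta\le1$, where $D$ is the largest neighborhood size, and left open a necessary and sufficient condition. We give such a condition for every connected graph. We then determine how long agreement takes near the transition at $\eta=1$. Suppose that the degrees are bounded, the spectral gap is bounded away from zero, and $1-\eta\ge0$ is at most a constant depending only on these two bounds. Then the expected time from the worst initial state has order $\ln(2+(1-\eta)N)/(1-\eta+1/N)$. In particular, it is logarithmic at every fixed $\eta<1$ in this range, with no initial bias required. The range must depend on the gap: for every $\eta<1$ close to $1$, there are graphs of maximum degree $19$, with gap bounded below in terms of $\eta$, on which the time is exponential in $N$.
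\end{abstract}

\section{Introduction}

Noise can decide whether a group of interacting agents ends in order or in disorder, and the change between these outcomes is often abrupt. Such phase transitions are studied in statistical physics, probability, distributed computing and control. For a finite network, two questions arise: at which noise levels is agreement reached, and how long does it take?

Liu, Yadav, Sehgal, Olson, Liu and Elia \cite{liu} introduced a model in which every agent holds a value $\pm1$ and replaces it, at each step, by the sign of a noisy neighborhood average. They showed that on a connected graph the agents agree eventually if the noise level $\eta$ lies in $(1-2/D,1]$, whereas the system is ergodic if $\eta>1$. They asked for a necessary and sufficient condition for agreement, and did not estimate the time to agreement.

Morris \cite{morris} identified cohesive sets as the obstacles to contagion under threshold rules. Arditti, Como, Fagnani and Vanelli \cite{arditti} used a related condition on partitions to characterize consensus for asynchronous threshold dynamics in a bounded external field. Synchronous updates allow a further obstacle, namely oscillations of period two \cite{goles}.

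At $\eta=1$ the model of \cite{liu} is the synchronous voter model. Cooper \emph{et al.} \cite{ceor} and Berenbrink \emph{et al.} \cite{bgkm} showed that the voter model agrees in time $O(N)$ on regular expanders. Rules that favor the local majority can be much faster. Cooper, Els\"asser and Radzik \cite{cer} proved a bound $O(\ln N)$ for two-sample voting on expanders, given a sufficiently large initial bias. Shimizu and Shiraga \cite{ss} treated a class of smooth quasi-majority rules. Their bound covers all initial states when the second eigenvalue is $O(N^{-1/4})$, which requires growing degrees. At bounded degree it needs a small second eigenvalue and a bias of order $N$. Becker and Panagiotou \cite{bp} and Mossel \cite{mossel} recently obtained precise results for general rules on the complete graph.

Cox, Durrett and Perkins \cite{cdp} developed a theory of small perturbations of the voter model on lattices, in which the drift is computed from coalescing random walks. Agarwal, Simper and Durrett \cite{asd} applied it to a nonlinear voter model on the torus, with a perturbation that vanishes as the torus grows.

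In this paper we answer the first question for the model of \cite{liu} on every connected graph. We answer the second, up to constant factors, on every bounded-degree expander, for all $\eta$ in an interval $[\eta_0,1]$ that does not depend on $N$. The graph need not be regular, random or locally tree-like, and its spectral gap may be any positive constant. The result also holds for one family of quasi-majority rules (Remark \ref{rem:three}). We know of no earlier logarithmic bound from all initial states for rules of this type on arbitrary bounded-degree expanders.

The main difficulty, pointed out in \cite{ss}, is to leave the balanced states. At bounded degree, the error in the usual drift estimate is far larger than the random fluctuations of the bias. We therefore follow the influence of a single agent, rather than the bias. If the system stayed balanced, influences would grow exponentially, and this is incompatible with a bounded variance.

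\textit{Organization:} Section II describes the model. Section III contains the results and their proofs, with one lemma deferred to the Appendix. Section IV evaluates the results on examples, and Section V concludes.

\section{Models on the graphs}

\subsection{Graphs and random walks}

Let $G$ be a simple, undirected, connected graph on a set $V$ of $N\ge2$ nodes. The \emph{neighborhood} $N_i$ consists of $i$ and the nodes adjacent to it. Put $d_i:=|N_i|$ and $D:=\max_i d_i$. Let $P(i,j):=1/d_i$ for $j\in N_i$, and $P(i,j):=0$ otherwise. This matrix is reversible with respect to $\pi_i:=d_i/\sum_jd_j$, and $\pi_i\le D/N$. For $f\in\mathbb R^V$ write
\[
\bar f:=\sum_i\pi_if_i,\qquad \|f\|^2:=\sum_i\pi_if_i^2 .
\]
Let $\lambda(G)$ be the largest modulus of an eigenvalue of $P$ other than $1$. A family of graphs is a family of \emph{expanders} if $\lambda(G)$ is bounded away from $1$. When $\lambda(G)\le\lambda$, the standard spectral bounds \cite{lp} give
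\begin{equation}\label{spec}
\|P^sf-\bar f\|\le\lambda^s\|f-\bar f\|,\qquad
|P^s(a,z)-\pi_z|\le D\lambda^s,\qquad
P^s(a,z)\le D(\lambda^s+1/N).
\end{equation}

\subsection{System on a graph}

All nodes update simultaneously by the rule
\[
x_i(k+1)=\mathrm{sign}\Big[\frac1{d_i}\sum_{j\in N_i}x_j(k)+\xi_i(k)\Big],
\]
where the $\xi_i(k)$ are independent and uniform on $[-\eta,\eta]$. Agreement cannot persist for $\eta>1$ \cite{liu}, so we take $0<\eta\le1$ and put
\[
\eps:=\frac{1-\eta}{2\eta}.
\]
For $\eta\ge1/2$ we have $(1-\eta)/2\le\eps\le1-\eta$.

\emph{From now on the value $-1$ is written as $0$}, so a state is a vector $x\in\{0,1\}^V$. Let $u:=Px$. Given $x$, the next values are independent, and node $i$ takes the value $1$ with probability $g_i(x)$, which is $u_i+\eps(2u_i-1)$ truncated to $[0,1]$. The dynamics is symmetric under $x\mapsto\mathbf1-x$. We write $Qf(x):=\E_xf(x(1))$.

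The \emph{agreement time} $T$ is the hitting time of the absorbing states $\mathbf0$ and $\mathbf1$. Define
\[
\cT:=\max_x\E_xT,\qquad t_*:=\frac{\ln(2+\eps N)}{\eps+1/N},\qquad M(x):=\bar x,\qquad W(x):=\sum_id_ix_i .
\]
Note that $\sum_id_iu_i=W(x)$. Node $i$ is \emph{mixed} if $0<u_i<1$. By (\ref{spec}),
\begin{equation}\label{mixed}
\sum_i\pi_iu_i(1-u_i)=M-\|Px\|^2\ge(1-\lambda^2)M(1-M).
\end{equation}
Let $x^{j,a}$ be $x$ with the value at $j$ set to $a$, and put
\[
\partial_jf(x):=f(x^{j,1})-f(x^{j,0}),\qquad \nabla f(j,x):=\partial_jf(x)/\pi_j .
\]

\subsection{The system as a perturbed voter model}

If $\eps\le1/(2D)$, no truncation occurs at mixed nodes, and
\begin{equation}\label{pert}
g_i=u_i+\eps b_i,\qquad b_i:=2u_i-\chi(x|_{N_i}),\qquad
\chi(y_1,\dots,y_K):=\prod_ly_l+1-\prod_l(1-y_l).
\end{equation}
Here
\begin{equation}\label{props}
|b_i|\le1,\qquad b_i=0\ \text{ unless $i$ is mixed},\qquad -D\le d_i\,\partial_jb_i\le2 .
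\end{equation}
It follows that $|b_i|\le Du_i$, and that $g_i(1-g_i)\ge1/(4D)$ at mixed nodes. Moreover, $QM=M+\eps\cB$, where $\cB:=\sum_i\pi_ib_i$.

For $\eps=0$, each node copies a uniformly chosen member of its neighborhood. This is the \emph{voter model}, whose operator we denote by $Q_0$. Choose $i$ according to $\pi$ and start a $P$-walk at every node of $N_i$. Let the walks move independently, except that they merge when they occupy the same node at the same time. Let $\Xi_r$ be the set of occupied nodes after $r$ steps. Tracing the copied values backward gives
\begin{equation}\label{dual}
\cB_r(x):=Q_0^r\cB(x)=2M(x)-\E\,\chi(x|_{\Xi_r}).
\end{equation}

\section{Main results and proofs}

We show that \emph{every connected graph has an exact lower noise threshold for agreement, and that on bounded-degree expanders, for $\eta$ close enough to $1$, the agreement time has the smallest possible order $t_*$}. We treat the threshold first, then the time on arbitrary graphs, and finally the time on expanders.

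\subsection{The exact threshold}

For $A\subseteq V$ let
\[
F_\eta(A):=\Big\{i:\ |N_i\cap A|\ge\tfrac{1+\eta}2\,d_i\Big\}.
\]
Call a pair $(A,A')$ of nonempty sets \emph{$\eta$-cohesive} if $A\subseteq F_\eta(A')$ and $A'\subseteq F_\eta(A)$. Let $\eta_c(G)$ be the largest $\eta\in(0,1]$ for which there are $\eta$-cohesive pairs $(A,A')$ and $(B,B')$ with $A\cap B=\emptyset$. If there is no such $\eta$, put $\eta_c(G):=0$.

\begin{prop}\label{p:thr}
Let $G$ be any connected graph.

i) If $0<\eta\le\eta_c(G)$, there is an initial state from which $T=\infty$ almost surely.

ii) If $\eta_c(G)<\eta\le1$, then $T<\infty$ almost surely from every initial state.

iii) $\eta_c(G)\le\min\{1-2/D,\ \lambda(G)\}$.
\end{prop}

\begin{remark}\rm
This is a synchronous counterpart of the criterion in \cite{arditti}. We use the theorem of Goles and Olivos \cite{goles}: every orbit of a synchronous threshold map on $\{0,1\}^V$ with a symmetric weight matrix is eventually periodic, with period one or two. It applies to $F_\eta$.
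\end{remark}

\textbf{Proof of Proposition \ref{p:thr}:} If $A$ is the set of nodes holding a given value, then $F_\eta(A)$ is exactly the set of nodes that take this value next with probability one.

i) A cohesive pair remains cohesive when $\eta$ decreases. Start with $1$ on $A$ and $0$ on $B$. These values then occur on $A$ and $B$ at all even times, and on $A'$ and $B'$ at all odd times.

ii) Let $A_0$ and $B_0$ be the initial sets of ones and zeros, and put $A_k:=F_\eta^k(A_0)$ and $B_k:=F_\eta^k(B_0)$. These sets are disjoint, since $(1+\eta)/2>1/2$. Suppose that neither is ever empty. By \cite{goles}, the pairs $(A_k,A_{k+1})$ and $(B_k,B_{k+1})$ are then $\eta$-cohesive for large $k$, contrary to $\eta>\eta_c(G)$. So, say, $A_k=\emptyset$. With positive probability, the successive sets of ones are exactly $A_1,\dots,A_k$. Thus an absorbing state is accessible from every state of a finite chain, which proves ii).

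iii) If $\eta>1-2/D$, then $F_\eta(A)=\{i:N_i\subseteq A\}$, and by connectivity the only cohesive pair is $(V,V)$.

For the spectral bound, take two pairs as in the definition. Then also $A'\cap B'=\emptyset$, so we may assume that $a:=(\pi(A)+\pi(A'))/2\le1/2$. By cohesiveness and reversibility, $\sum_{i\in A}\pi_iP(i,A')\ge a(1+\eta)/2$. By (\ref{spec}) and the inequality of arithmetic and geometric means, the same sum is at most $a^2+\lambda(G)a(1-a)$. Hence $(1+\eta)/2\le a+\lambda(G)(1-a)\le(1+\lambda(G))/2$. \done

\subsection{Agreement time on arbitrary graphs}

\begin{prop}\label{p:gen}
i) For any connected graph and $0\le\eps\le1/(16D^2)$,
\[
c_D\,t_*\le\cT\le6eD^2N^2\exp(6D^2\eps N),
\]
where $c_D>0$ depends only on $D$.

ii) There is an absolute constant $c>0$ such that, for all large even $N$ and all $0<\eps\le1/40$, some connected graph on $N$ nodes with $D=20$ has $\lambda(G)\le1-c\eps^2$ and $\cT\ge c\exp(\eps N/30)$.
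\end{prop}

\textbf{Proof of Proposition \ref{p:gen}:} A prime denotes the value after one step.

\emph{Lower bound in i).} We may assume $N\ge64D$, since $\cT\ge1$. Put $\theta_0:=4\eps+8/N\le1/(4D)$. Since $g_i\ge(1-D\eps)u_i$, for $0\le\theta\le\theta_0$ we have
\[
\E_xe^{-\theta W'}\le\exp\Big(-\sum_ig_i(1-e^{-\theta d_i})\Big)\le\exp\big(-\theta(1-2D\theta_0)W\big).
\]
Start with $\lfloor N/2\rfloor$ ones, so that $W(x)$ and $W(\mathbf1-x)$ are at least $N/2$. Iteration gives
\[
\Pr[x(t)=\mathbf0]\le\exp\big(-\theta_0e^{-4D\theta_0t}N/2\big)\le e^{-2}
\quad\text{for } t\le\frac{\ln(2+\eps N)}{4D\theta_0}.
\]
The same holds for $\mathbf1$, so $\Pr[T>t]\ge1/2$ for these $t$.

\emph{Upper bound in i).} The increment $W'-W$ is the sum, over mixed nodes, of the independent variables $X_i:=d_i(x_i'-u_i)$. They satisfy $1\le|X_i|\le D$ and $\E X_i\ge-D\eps$. Take $\theta:=\max\{6D\eps,1/(DN)\}\le1/D$. As $e^y\ge1+y+y^2/3$ for $|y|\le1$, we get $\E e^{\theta X_i}\ge1+\theta^2/6$. Before agreement there is a mixed node, so $\E_xe^{\theta W'}\ge e^{\theta W}+\theta^2/6$. Optional stopping gives $\cT\le6\theta^{-2}e^{\theta DN}$, which implies the bound.

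\emph{Part ii).} Let $n:=N/2$. By Friedman's theorem \cite{friedman}, for fixed $d\ge3$ the nontrivial adjacency eigenvalues of a random $d$-regular graph have modulus at most $2\sqrt{d-1}+o(1)$, with probability tending to one. So for large $n$ there is an $18$-regular graph $G_0$ on $n$ nodes with $\lambda(G_0)\le1/2$. Form $G$ by joining two copies of $G_0$ with a matching of $q:=\lceil\eps n/100\rceil$ edges.

Let $S\subseteq V$ with $|S|\le n$, and let $s_1,s_2$ be the sizes of the smaller sides into which $S$ cuts the two copies. At least a constant times $s_1+s_2$ edges are cut inside the copies. Either $s_1+s_2=|S|$, or at least $q-s_1-s_2$ matching edges are cut. So the conductance is at least a constant times $\eps$. Cheeger's inequality \cite{lp} and $P(i,i)\ge1/20$ give $\lambda(G)\le1-c\eps^2$.

On $G_0$, let the set $A$ of ones have size at most $n/9$. Then $\sum_iu_i=|A|$, and (\ref{spec}) gives $\sum_iu_i^2\le|A|/3$. By the Cauchy--Schwarz inequality, at least $3|A|$ nodes have $u_i>0$, so $\sum_ib_i\le-|A|$. For such a set of ones within one copy in $G$, it follows that $\E|A'|\le(1-\eps)|A|+q$. Hence
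\[
\E(1+\eps)^{|A'|}\le\exp\big(\eps(1-\eps)|A|+\eps q\big)\le(1+\eps)^{|A|}+e^{3q},
\]
as one sees by separating the cases $|A|\ge2q/\eps$ and $|A|<2q/\eps$.

Start with zeros on one copy and ones on the other. Let $\sigma\le T$ be the first time that more than $n/9$ nodes of one copy differ from their initial value. Applying the last bound to both copies gives $(1+\eps)^{n/9}\le2+2e^{3q}\E\sigma\le4e^{3q}\E\sigma$. Since $\ln(1+\eps)\ge0.9\eps$, we obtain $\E\sigma\ge\frac14e^{-3}e^{0.07\eps n}$. \done

\subsection{Agreement time on expanders}

\begin{prop}\label{p:exp}
For every $D$ and every $\lambda<1$ there are $\eps_0,c,C>0$ with the following property. For every connected graph with largest neighborhood size $D$ and $\lambda(G)\le\lambda$, and for every $0\le\eps\le\eps_0$,
\[
c\,\frac{\ln(2+\eps N)}{\eps+1/N}\ \le\ \max_x\E_xT\ \le\ C\,\frac{\ln(2+\eps N)}{\eps+1/N}.
\]
\end{prop}

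\begin{remark}\rm
The time has order $N$ in the window $1-\eta=O(1/N)$, and order $\ln N$ at every fixed $\eta<1$ in the stated range. By Proposition \ref{p:gen} ii), $\eps_0$ cannot be chosen independently of $\lambda$. In particular, the conclusion does not extend in general to the whole interval $(1-2/D,1]$.
\end{remark}

In this subsection and the Appendix we assume $\lambda\ge1/2$ and $\eps\le1/(16D^2)$. The letters $c,C$ denote positive constants that depend only on $D$ and $\lambda$ and may change from line to line. We write $\Lambda:=\eps N$.

We use an auxiliary \emph{marked chain} $(\gamma_k,\hat x(k))$ on $V\times\{0,1\}^V$, with expectation $\hat\E$. From $(\gamma_k,\hat x(k))=(j,x)$, draw $\theta$ uniformly from $[0,1]$. Then draw the coordinates of $\hat x(k+1)$ independently, with means
\[
g^\theta:=(1-\theta)\,g(x^{j,0})+\theta\,g(x^{j,1}).
\]
Independently, draw $\gamma_{k+1}=i$ from $P(j,\cdot)$. Attach to this step the quantities
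\[
\beta_k:=d_i\,\partial_jb_i(x),\qquad w_k:=1+\eps\beta_k,\qquad\text{and put}\quad \Pi_s:=\prod_{k<s}w_k .
\]
By (\ref{props}), $|\beta_k|\le D$. The construction combines the Margulis--Russo formula with the idea of a spine from branching processes \cite{lpp}.

Proposition \ref{p:exp} rests on five lemmas. The first three lead from a biased state to agreement. The last two describe the growth of influences near balance.

\begin{lemma}\label{l:small}
Let $Z(x):=\min\{W(x),W(\mathbf1-x)\}$. Then $\Pr_x[T\le CZ(x)]\ge\frac14\exp(-C\eps^2Z(x)^2)$.
\end{lemma}

The \emph{profile} of a measure $\mu$ on states, of total mass at most one, is the vector $\rho:=\int x\,d\mu(x)$.

\begin{lemma}\label{l:loc}
There are $\kappa\in(0,1)$ and $C_0$, depending only on $D$ and $\lambda$, such that the following hold for large $N$ and $0\le r\le N/(12D)$, with $\zeta_r:=\lambda^{r/4}+\sqrt{r/N}$.

a) For every state $x$, $\ \sum_j\pi_j\nabla\cB_r(j,x)\ge\kappa/2-C_0|M(x)-\frac12|-C_0\zeta_r$.

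b) If $\delta>0$ and $\mu$ is supported on $\{M\le\frac12-\delta\}$, then $\int\cB_r\,d\mu\le-\kappa\delta\bar\rho+C_0\zeta_r\|\rho\|$.
\end{lemma}

\begin{lemma}\label{l:bias}
For each $\delta\in(0,1/8]$ there are $p,C_1>0$, depending only on $\delta,D,\lambda$, such that the following holds for sufficiently small $\eps$ and sufficiently large $\Lambda$. If $|M(x)-\frac12|\ge2\delta$, then $\Pr_x[T\le t_1]\ge p$, where $t_1:=\lceil C_1\eps^{-1}\ln\Lambda\rceil$.
\end{lemma}

\begin{lemma}\label{l:fk}
For every function $f$ on states, $\nabla(Q^sf)(j,x)=\hat\E_{j,x}\big[\Pi_s\,\nabla f(\gamma_s,\hat x(s))\big]$.
\end{lemma}

\begin{lemma}\label{l:grow}
There are $\delta\in(0,1/8]$, depending only on $D$ and $\lambda$, and a positive integer $L\le C\ln N$, such that the following holds for sufficiently small $\eps$ and sufficiently large $N$. If the original system satisfies $\E_x|M(x(s))-\frac12|\le3\delta$ for all $s\le L$, then $\hat\E_{j,x}\ln\Pi_L\ge\kappa\eps L/4$ for every $j$.
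\end{lemma}

Lemma \ref{l:loc} is proved in the Appendix.

\medskip
\textbf{Proof of Lemma \ref{l:small}:} First let $\eps=0$. We use the square-root potential of \cite{bgkm}. Consider a state with $Z=W>0$, the other case being symmetric. After one step, $\E W'=Z$ and $Z'\le W'\le DZ$. Also $\mathrm{Var}\,W'\ge cZ$ by (\ref{mixed}). Taylor's formula on $[0,DZ]$ gives
\[
\E\sqrt{Z'}\le\sqrt Z-\frac{\mathrm{Var}\,W'}{8(DZ)^{3/2}}\le\sqrt Z-\frac c{\sqrt Z}.
\]
Let $Z_0:=Z(x)>0$, and stop when $Z=0$ or $Z\ge16Z_0$. The second outcome has probability at most $1/4$, and the mean stopping time is at most $4Z_0/c$. So $\Pr[T\le t]\ge1/2$ for some $t\le CZ_0$.

Now compare the laws of the first $t$ steps for the parameters $0$ and $\eps$. In each step, a mixed node contributes at most $(u_i-g_i)^2/(g_i(1-g_i))\le4D\eps^2$ to the relative entropy of the first law with respect to the second. Other nodes contribute nothing. There are at most $Z$ mixed nodes, and $Z$ is a supermartingale for the voter model. So the relative entropy is at most $C\eps^2Z_0^2$. By the data processing inequality it is at least $\frac12\ln(1/\Pr_x[T\le t])-\ln2$, where the probability refers to the parameter $\eps$. \done

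\textbf{Proof of Lemma \ref{l:bias}:} Let $\ell$ be an integer, and put $h:=\eps\ell$ and $\omega:=1/\ell+\sqrt{\ell/N}+h$. We can make $\omega$ as small as we wish by taking first $\ell$ large, and then $\eps$ small and $N$ large. In particular, assume $h\le1/2$ and $2\lambda^{2\ell}\le1/2$.

Let $\mu$ be supported on $\{M\le\frac12-\delta\}$ with profile $\rho$, and let $\rho_s$ be the profile of $\mu Q^s$. Since $|b_i|\le Du_i$, we have $|\rho_{s+1}-P\rho_s|\le D\eps P\rho_s$ in each coordinate. Hence $|\rho_s-P^s\rho|\le ChP^s\rho$ for $s\le\ell$, and
\begin{equation}\label{flat}
\|\rho_\ell-\bar\rho_\ell\|\le\lambda^\ell\|\rho-\bar\rho\|+Ch\|\rho\| .
\end{equation}

Couple the system with a voter model from the same initial state, using common uniform variables to draw the node values. Let $e_s(i)$ be the probability that they differ at $i$ at time $s$, integrated against $\mu$. Then $e_{s+1}\le Pe_s+D\eps P\rho_s$, so $\bar e_s\le Ch\bar\rho$ for $s\le\ell$. Also $|\cB(x)-\cB(y)|\le2D\sum_i\pi_i|x_i-y_i|$. Using $QM=M+\eps\cB$ and Lemma \ref{l:loc} b), we obtain
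\begin{equation}\label{mean}
\bar\rho_\ell\le\bar\rho+\eps\sum_{s<\ell}\Big(\int\cB_s\,d\mu+Ch\bar\rho\Big)\le(1-\kappa\delta h)\bar\rho+Ch\omega\|\rho\| .
\end{equation}
Squaring and adding (\ref{flat}) and (\ref{mean}) gives, for small $\omega$,
\begin{equation}\label{contr}
\|\rho_\ell\|^2\le(1-\kappa\delta h)\bar\rho^{\,2}+\tfrac12\|\rho-\bar\rho\|^2+Ch\omega\|\rho\|^2\le(1-\kappa\delta h/2)\|\rho\|^2 .
\end{equation}

By symmetry, let $M(x)\le\frac12-2\delta$. Let $\mu_0$ be the point mass at $x$, and let $\mu_{n+1}$ be the restriction of $\mu_nQ^\ell$ to $\{M\le\frac12-\delta\}$. Write $q_n$ for the mass discarded in this restriction and $\rho^{(n)}$ for the profile of $\mu_n$. Restriction can only decrease each coordinate of a profile, so (\ref{contr}) yields $\|\rho^{(n)}\|\le(1-\kappa\delta h/4)^n$. By (\ref{mean}),
\[
\bar\rho^{(n+1)}+(\tfrac12-\delta)q_n\le\bar\rho^{(n)}+Ch\omega\|\rho^{(n)}\| .
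\]
Summing over $n$ gives $(\frac12-\delta)\sum_nq_n\le\frac12-2\delta+4C\omega/(\kappa\delta)\le\frac12-\frac32\delta$ for small $\omega$. So every $\mu_n$ has mass at least $\delta$.

For $n:=\lceil4\ln(2\Lambda/\delta)/(\kappa\delta h)\rceil$ we have $\bar\rho^{(n)}\le\delta/(2\Lambda)$. By Markov's inequality, $M(x(n\ell))\le1/\Lambda$ with probability at least $\delta/2$. On that event $Z(x(n\ell))\le D/\eps$, and Lemma \ref{l:small} completes the proof. \done

\textbf{Proof of Lemma \ref{l:fk}:} The mean of $f$ under a product measure is multilinear in the parameters, and its $i$th partial derivative is the mean of $\partial_if$. Integrating along the segment $g^\theta$ gives
\[
\partial_j(Qf)(x)=\sum_{i\in N_j}\partial_jg_i(x)\;\hat\E_{j,x}\,\partial_if(\hat x(1)).
\]
Here $\partial_jg_i=(1+\eps d_i\partial_jb_i)/d_i$ and $\pi_i/(d_i\pi_j)=P(j,i)$. This proves the case $s=1$, and the Markov property gives the rest. \done

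\textbf{Proof of Lemma \ref{l:grow}:} Put $\delta:=\min\{1/8,\kappa/(48C_0)\}$. For a constant $r$ to be chosen, let
\[
L_0:=\lceil2\ln N/\ln(1/\lambda)\rceil,\qquad L:=\lceil16(D+1)/\kappa\rceil(L_0+r).
\]
Draw the node values of all chains below from common uniform variables, independent of the walk $\gamma$. We estimate $\hat\E\beta_{s+r}$ for $L_0\le s<L-r$ by three replacements.

First, we replace the last $r$ steps by voter steps. The definitions give $\hat\E_{j,x}\beta_0=\nabla\cB(j,x)$. By Lemma \ref{l:fk}, $\nabla\cB_r(j,x)$ is therefore the mean of $\beta_r$ in the marked chain with parameter $0$. In particular, $|\nabla\cB_r|\le D$. Run the marked chains with parameters $\eps$ and $0$ from the same state, with the same $\gamma$ and the same variables $\theta$. Given $\gamma$, they differ at any specified node after $r$ steps with probability at most $\eps r$, by induction on $r$. Given $\gamma$, the variable $\beta_r$ depends on at most $D$ nodes. The Markov property now gives
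\begin{equation}\label{r1}
\hat\E\beta_{s+r}\ge\hat\E\,\nabla\cB_r(\gamma_s,\hat x(s))-C\eps r .
\end{equation}

Second, we replace $\hat x(s)$ by the original system $x(s)$, started from the same state. Let $e_k(z):=\Pr[\hat x_z(k)\ne x_z(k)\mid\gamma]$. Since $0\le\partial_ag_z\le(1+2\eps)P(z,a)$, we have $e_{k+1}\le(1+2\eps)P(e_k+1_{\{\gamma_k\}})$. By (\ref{spec}), if $(1+2\eps)\lambda\le\sqrt\lambda$, then
\[
\max_aP^re_s(a)\le\sum_{k=1}^s(1+2\eps)^kD\Big(\lambda^{r+k}+\frac1N\Big)\le C\tau,
\qquad \tau:=\lambda^r+\frac{L(1+2\eps)^L}N .
\]
By (\ref{dual}), for any node $v$ and states $y,y'$,
\[
|\partial_v\cB_r(y)-\partial_v\cB_r(y')|\le2\sum_{z\ne v}\Pr[v,z\in\Xi_r]\,|y_z-y'_z| .
\]
Two walks that end at different nodes have never met. Hence, for $z\ne v$,
\[
\Pr[v,z\in\Xi_r]\le\sum_i\pi_i\sum_{a,a'\in N_i}P^r(a,v)P^r(a',z).
\]
Since $\sum_i\pi_i\sum_{a\in N_i}P^r(a,v)\le D\pi_v$, we get $\sum_{z\ne v}\Pr[v,z\in\Xi_r]\,e_s(z)\le C\pi_v\tau$. Taking $v=\gamma_s$ shows that the replacement changes the right side of (\ref{r1}) by at most $C\tau$.

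Third, $x(s)$ is independent of $\gamma_s$, and by (\ref{spec}) the law of $\gamma_s$ is within $D/N$ of $\pi$ in total variation. Replacing this law by $\pi$ and applying Lemma \ref{l:loc} a), we find
\[
\hat\E\beta_{s+r}\ge\kappa/2-3\delta C_0-C(\zeta_r+\eps r+\tau).
\]
Choose $r$ large, and then $\eps$ small and $N$ large. Since $L\le C\ln N$, the right side is then at least $3\kappa/8$. The other $L_0+r$ terms satisfy $\beta_k\ge-D$, so $\sum_{k<L}\hat\E\beta_k\ge5\kappa L/16$. Finally, $\ln w_k\ge\eps\beta_k-\eps^2D^2$, and we may assume $\eps D^2\le\kappa/16$. \done

\textbf{Proof of Proposition \ref{p:exp}:} The lower bound is part of Proposition \ref{p:gen}. If $\Lambda$ is at most a constant, Lemma \ref{l:small} and the Markov property give $\cT\le CN\le Ct_*$. We may therefore take $\eps$ small and $\Lambda$ large. We write $o(1)$ for quantities that can be made arbitrarily small in this way.

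Take $\delta,L$ from Lemma \ref{l:grow}, and then $p,t_1$ from Lemma \ref{l:bias}. Since $\ln N=\ln\Lambda+\ln(1/\eps)$,
\begin{equation}\label{epsL}
\eps L=o(1)\ln\Lambda .
\end{equation}
Call a state $y$ \emph{slow} if $\Pr_y[T\le L+t_1]\le p\delta$. By Lemma \ref{l:bias}, a slow state satisfies $\Pr_y[|M(x(s))-\frac12|\ge2\delta]\le\delta$ for all $s\le L$. So Lemma \ref{l:grow} applies to every slow state. Put
\[
n_0:=\lceil1/\eps\rceil,\qquad n:=\Big\lceil\frac{8\ln\Lambda}{\kappa\eps L}\Big\rceil,\qquad t:=n_0+nL,\qquad t':=t+L+t_1,
\]
so that $t'\le C\eps^{-1}\ln\Lambda$. Let $c_0:=3(1-\lambda^2)/8$ and $\alpha:=c_0p\delta/2$.

We claim that $\Pr_x[T\le t']\ge\alpha$ for every $x$. The claim gives $\cT\le t'/\alpha\le Ct_*$. Suppose that it fails for some $x$, and start the system there.

\emph{Step 1: The average influence is $O(\sqrt\Lambda)$ at some early time.} For $s\le t$ define
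\[
H^1_s(y):=\Pr\nolimits_y[x(t'-s)=\mathbf1],\qquad H^0_s(y):=\Pr\nolimits_y[x(t'-s)=\mathbf0],
\]
\[
H_s:=H_s^1+H_s^0,\qquad \Phi_s:=Q^{t-s}M+H^1_s-H^0_s .
\]
By Lemma \ref{l:fk}, the functions $Q^{t-s}M$, $H_s^1$ and $-H^0_s$ are increasing. As $\nabla M=1$, the same lemma gives
\begin{equation}\label{floor}
\nabla\Phi_s\ge(1-D\eps)^{t-s}.
\end{equation}
The martingale $\Phi_s(x(s))$ takes values in $[-1,2]$. So for some $s_0\in\{1,\dots,n_0\}$, its increment at time $s_0$ has second moment at most $3\eps$. Let $a_j:=\E[\partial_j\Phi_{s_0}(x(s_0))\mid x(s_0-1)]$. Given $x(s_0-1)$, the coordinates of $x(s_0)$ are independent with means $g_j$, so Bessel's inequality gives
\[
\E\sum_jg_j(1-g_j)\,a_j^2\le3\eps .
\]
Draw $\gamma_{s_0}$ independently from $\pi$, and let $\cA$ be the event that this node is mixed in $x(s_0-1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{infl}
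\E\big[1_\cA\nabla\Phi_{s_0}(\gamma_{s_0},x(s_0))\big]=\E\sum_{j\text{ mixed}}a_j\le\sqrt{12D\Lambda}.
\end{equation}
By Lemma \ref{l:bias}, $\Pr[|M(x(s_0-1))-\frac12|\ge\frac14]\le\alpha/p\le\frac12$. Together with (\ref{mixed}), this gives $\Pr[\cA]\ge c_0$.

\emph{Step 2: A martingale along the marked chain.} Run the marked chain from $(\gamma_{s_0},x(s_0))$ during the times $s_0\le s\le s_1:=s_0+nL$. Let $\Pi_s$ now denote the product of the weights from time $s_0$ to time $s-1$, and let $I_s:=\nabla\Phi_s(\gamma_s,\hat x(s))$. Since $\Phi_s=Q\Phi_{s+1}$, Lemma \ref{l:fk} shows that $1_\cA\Pi_sI_s$ is a nonnegative martingale. By (\ref{infl}) and Doob's inequality,
\begin{equation}\label{doob}
\Pr\big[\cA\text{ and }\max_s\Pi_sI_s\ge\Lambda^{0.6}\big]\le C\Lambda^{-0.1}=o(1).
\end{equation}

\emph{Step 3: The marked chain stays slow while $I_s$ is small.} Let $\sigma$ be the first time with $I_s>\Lambda^{0.8}$, or $s_1$ if there is none. Suppose that $(\gamma_s,\hat x(s))=(j,y)$. Since $g(y^{j,0})\le g^\theta\le g(y^{j,1})$, monotonicity bounds the conditional mean of $H_{s+1}(\hat x(s+1))$ by
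\[
H_s^1(y^{j,1})+H_s^0(y^{j,0})\le H_s(y)+\partial_j(H^1_s-H^0_s)(y)\le H_s(y)+\pi_jI_s .
\]
Before $\sigma$, the last terms add up to at most $nLD\Lambda^{0.8}/N\le C\Lambda^{-0.2}\ln\Lambda=o(1)$. Also $\E H_{s_0}(x(s_0))=\Pr_x[T\le t']<\alpha$. Optional stopping gives
\[
\Pr\Big[\max_{s_0\le s\le\sigma}H_s(\hat x(s))>p\delta\Big]\le\frac{\alpha+o(1)}{p\delta}=\frac{c_0}2+o(1).
\]
As $t'-s\ge L+t_1$, outside this event $\hat x(s)$ is slow for all $s_0\le s\le\sigma$.

\emph{Step 4: The weights grow.} Divide $[s_0,s_1]$ into $n$ blocks of $L$ steps. Let $Y_k$ be the sum of $\ln w_s$ over block $k$, and let $Y_k^*$ be its conditional mean at the start of that block. Since $|\ln w_s|\le2D\eps$, the martingale form of Kolmogorov's inequality and (\ref{epsL}) give
\[
\Pr\Big[\max_{m\le n}\Big|\sum_{k\le m}(Y_k-Y_k^*)\Big|\ge0.1\ln\Lambda\Big]\le\frac{Cn(\eps L)^2}{\ln^2\Lambda}\le\frac{C\eps L}{\ln\Lambda}=o(1).
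\]
With probability at least $c_0/2-o(1)$, the event $\cA$ occurs and neither exceptional event of Steps 3 and 4 does. Assume this. By Lemma \ref{l:grow}, $Y_k^*\ge\kappa\eps L/4$ for every block that starts by time $\sigma$.

If $\sigma<s_1$, then $\ln\Pi_\sigma\ge-0.1\ln\Lambda-2D\eps L\ge-0.2\ln\Lambda$, while $I_\sigma>\Lambda^{0.8}$. If $\sigma=s_1$, then $\ln\Pi_\sigma\ge1.9\ln\Lambda$, while $I_\sigma\ge(1-D\eps)^{n_0}\ge c$ by (\ref{floor}). In both cases $\Pi_\sigma I_\sigma\ge\Lambda^{0.6}$. This contradicts (\ref{doob}) and proves the claim. \done

\begin{remark}\label{rem:three}\rm
Proposition \ref{p:exp} also holds for the following rule, which is of the quasi-majority type of \cite{ss}. With probability $\eps$, a node takes the majority of three independent uniform samples from $N_i$. Otherwise it copies one uniform sample.

Indeed, the majority of three bits is their sum minus $\chi$. So $g_i=u_i+\eps b_i$, with $b_i=u_i(1-u_i)(2u_i-1)=2u_i-\E\chi(x|_S)$, where $S$ is the set of the three sampled nodes. Thus (\ref{props}) holds, and (\ref{dual}) holds with the walks started from $S$. The proofs of both bounds use only these facts and the symmetry between the two values. The sole change is a factor $2/9$ in $\kappa$, since $\Pr[|S|=3]\ge2/9$ when $d_i\ge3$.
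\end{remark}

\section{Numerical examples}

The values below follow from the propositions; no simulation is involved. The table compares the lower end of the agreement interval of \cite{liu} with the exact threshold.

\begin{center}
\begin{tabular}{lcc}
\hline
Graph & $1-2/D$ & $\eta_c(G)$\\
\hline
Cycle on 500 nodes & $1/3$ & $1/3$\\
Square torus of side at least 4 & $3/5$ & $3/5$\\
Complete bipartite graph $K_{250,250}$ & $249/251$ & $249/251$\\
Complete graph on 500 nodes & $0.996$ & $0$\\
Large random 100-regular graph & $99/101$ & at most $0.21$\\
\hline
\end{tabular}
\end{center}

For the cycle and the torus, take $A=A'$ and $B=B'$ to be complementary bands of width at least two. For the bipartite graph, take $A=B'$ and $A'=B$ to be the two sides. This example shows why pairs are needed: for $\eta>1/251$, a cohesive pair with $A=A'$ contains more than half of each side, so no two such pairs are disjoint. The last two rows use $\eta_c(G)\le\lambda(G)$. The final row holds with probability tending to one, by \cite{friedman}.

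A large random 3-regular graph has $\lambda(G)\le0.96$ with probability tending to one. On such a graph, Proposition \ref{p:exp} gives $\cT=\Theta(\ln N)$ for small fixed $1-\eta>0$. For $1-\eta=N^{-a}$, it gives $\cT=\Theta(N^a\ln N)$ if $0<a<1$, and $\cT=\Theta(N)$ if $a\ge1$.

\section{Conclusions and future work}

On a fixed connected graph, the positive noise levels that lead to agreement from every initial state form exactly the interval $(\eta_c(G),1]$. On bounded-degree expanders we found the order of the agreement time throughout a part $[\eta_0,1]$ of this interval, where $\eta_0<1$ depends only on the degree bound and the spectral gap.

Our proof gives a very small value of $\eps_0$, and the best dependence on the gap remains open. So do the leading constant of the time and the case of unbounded degrees. Tori of dimension two or more are not expanders, and for them we have only the bounds of Proposition \ref{p:gen}. We have not studied the time on random graph processes, for which the Erd\H{o}s--R\'enyi threshold in \cite{liu} is already exact.

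\appendix

We prove Lemma \ref{l:loc} in four steps. The use of coalescing walks to compute the drift follows \cite{cdp}.

\emph{Step 1: There is $\kappa>0$ with $\Pr[|\Xi_r|\ge3]\ge\kappa$ for all $r\le N/(12D)$.} By (\ref{spec}), two independent walks occupy the same node at time $s$ with probability at most $D(\lambda^s+1/N)$. Choose $R$ with $3D\lambda^R/(1-\lambda)\le1/4$. Three walks at mutual distances greater than $2R$ cannot meet in their first $R$ steps. They therefore avoid one another for $r$ steps with probability at least $1-\frac14-3Dr/N\ge\frac12$.

For $N\ge3$, each node with $d_i=2$ is adjacent to a node with a larger neighborhood. So the nodes with $d_i\ge3$ have $\pi$-mass at least $1/3$. Fix such a node $i$ and three of the walks started in $N_i$. For large $N$ there is a shortest path of length $4R+2$ starting at $i$, and it contains three nodes at mutual distances greater than $2R$. This path and $N_i$ form a connected subgraph of bounded size.

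In a connected graph, three tokens can be moved from any set of three nodes to any other by moving one token at a time to a vacant adjacent node. (To vacate $a$ and occupy $a'$, advance the tokens on a path from $a$ to $a'$ one after another, beginning with the token nearest to $a'$.) In our subgraph a bounded number of moves suffices. The three walks perform each prescribed move with probability at least $D^{-3}$. This proves the assertion.

\emph{Step 2: Independent walks in the second half.} Let $r_1:=\lfloor r/2\rfloor$ and $r_2:=r-r_1$, and write $\Xi_{r_1}=\{z_1,\dots,z_K\}$. Continue from these nodes with independent walks for $r_2$ steps, ending at $z_1',\dots,z_K'$. Couple these with the coalescing walks until two of them meet, and let $\cE$ be the event that such a meeting occurs. Then
\[
\Pr[\cE]\le D^2\sum_{s=r_1+1}^rD(\lambda^s+1/N)\le C\zeta_r^2 .
\]
Since $\pi$ is stationary and $d_i\le D$, every $f\ge0$ satisfies
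\begin{equation}\label{dens}
\E\sum_lf(z_l)\le D\bar f,\qquad \E\sum_lf(z'_l)\le D\bar f .
\end{equation}
For a state $x$, put $m:=M(x)$ and $y_l:=(P^{r_2}x)(z_l)$. Given $\Xi_{r_1}$, the bits $x_{z'_l}$ are independent with means $y_l$. Since $\|x-m\|^2\le m$, (\ref{spec}) and (\ref{dens}) give
\begin{equation}\label{dev}
\E\sum_l|y_l-m|\le D\lambda^{r/2},\qquad \E\sum_l(y_l-m)^2\le D\lambda^rm .
\end{equation}

\emph{Step 3: Proof of a).} Let $\chi^*$ be the sum of the partial derivatives of $\chi$. By (\ref{dual}),
\[
\sum_j\pi_j\nabla\cB_r(j,x)=2-\E\chi^*(x|_{\Xi_r}).
\]
The function $\chi^*$ is multilinear, and it is bounded and Lipschitz on $[0,1]^K$ uniformly in $K\le D$. By Step 2, the right side therefore differs from
\[
2-\E\chi^*(\tfrac12,\dots,\tfrac12)=\E\big[2-K2^{2-K}\big]
\]
by at most $C(\zeta_r+|m-\frac12|)$. The quantity $2-K2^{2-K}$ vanishes for $K=1,2$ and is at least $1/2$ for $K\ge3$. Step 1 now gives a).

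\emph{Step 4: Proof of b).} The function $\chi$ is nonnegative and at most twice the sum of its arguments. Hence
\begin{equation}\label{late}
\E\chi(x|_{\Xi_r})\ge\E\chi(y_1,\dots,y_K)-2\,\E\Big[1_\cE\sum_lx_{z_l'}\Big].
\end{equation}
Integration against $\mu$ replaces $x$ by $\rho$ in the last term. By the Cauchy--Schwarz inequality and (\ref{dens}), that term then has size at most $2D\Pr[\cE]^{1/2}\|\rho\|\le C\zeta_r\|\rho\|$.

Each partial derivative of $\chi$ at $(m,\dots,m)$ equals $m^{K-1}+(1-m)^{K-1}=\nu_K+O(m)$, where $\nu_1:=2$ and $\nu_K:=1$ for $K\ge2$. So
\[
\chi(y_1,\dots,y_K)=\chi(m,\dots,m)+\nu_K\sum_l(y_l-m)+O\Big(m\sum_l|y_l-m|+\sum_l(y_l-m)^2\Big).
\]
By (\ref{dev}), the remainder contributes at most $C\lambda^{r/2}\bar\rho\le C\zeta_r\|\rho\|$ after taking the mean and integrating against $\mu$. The middle term is linear in $x$, so its integral is $\nu_K\sum_l(P^{r_2}\rho-\bar\rho)(z_l)$. By (\ref{spec}) and (\ref{dens}), this has mean absolute value at most $2D\lambda^{r/2}\|\rho\|$.

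Finally, $\chi(m,\dots,m)=m^K+1-(1-m)^K$ equals $2m$ for $K=1,2$ and equals $2m+m(1-m)(1-2m)$ for $K=3$. It is nondecreasing in $K$ when $m\le1/2$. For $m\le\frac12-\delta$, Step 1 shows that its mean is at least $2m+\kappa\delta m$. Inserting these estimates into (\ref{late}) and (\ref{dual}) gives b). \done

\end{document}
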